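# A Short Proof of the Optimal Rate for Sparse Covariance Estimation with Missing and Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ye stated that hard thresholding attains the minimax rate $c_{n,p}^2(\log p/n^*_{\min})^{1-q}$ under squared $l_1$ loss when a sparse covariance matrix is estimated from missing and noisy data. This paper gives a short, self-contained proof of both bounds. First, the upper bound is derived from one scalar inequality and one moment estimate. Then the lower bound is derived from one application of Jensen's inequality, with no mixture affinity, packing set or eigenvalue estimate. The printed upper bound omits the bias caused by the noise and is false as it stands. We prove it with the missing term, show that such a term is necessary, and recover the printed bound whenever the concentration inequality on which it was based is valid. Our conditions on the dimension are weaker than the original ones.

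**Keywords:** Sparse Covariance Matrix, Missing Data, Sub-Gaussian Noise, Hard Thresholding, Minimax Rate

## 1. Introduction

When the dimension $p$ is large, the small errors in the entries of a sample covariance matrix accumulate into a large error in operator norm. For sparse matrices, thresholding removes most of this error. Showing that it is optimal requires a bound on its expected loss and a lower bound for all estimators.

Bickel and Levina [1] obtained rates for hard thresholding, and Rothman, Levina and Zhu [2] treated more general rules. Cai and Zhou found the minimax rates under the spectral norm [3] and the $l_1$ norm [4]. Their $l_1$ lower bound estimates the affinity between a Gaussian law and a mixture. The simplest earlier proof of it that we know is due to Rigollet and Tsybakov [5]. It combines a packing lemma for sparse binary vectors, a theorem on testing many hypotheses, an eigenvalue bound for the Kullback divergence, and diagonal dominance.

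For missing data, Cai and Zhang [6] obtained optimal rates using the generalized sample covariance matrix. Wang and Ye [7] added noise, and their main result consists of an upper bound (Theorem 1) and a lower bound (Theorem 2). These cannot be proved exactly as printed. The upper bound needs a term for the bias of the noise. The lower bound needs a supremum over missingness patterns, as in [6]. Section 4 justifies both corrections.

This paper proves the two corrected theorems without using any result of the works above. The simplifications are as follows.

1. A deterministic inequality separates sparsity, bias and sampling error. It replaces the three-case probability lemma of [7] and the subsequent analysis of exceptional events.
2. The least favorable matrices are indexed by a whole product set. A sum over this set factorizes, so Jensen's inequality replaces both the packing lemma and the testing theorem of [5].
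3. These matrices have the form $LL^T$, up to scale, with $L$ a rank-one perturbation of the identity. They are automatically positive definite, and the divergence is explicit. The same family works when the parameter space contains only diagonal matrices.

The tools have precedents. The Jensen step is the Donsker–Varadhan change of measure, used for lower bounds by Zhang [8]. Duchi and Wainwright [9] avoided packings for sparse means by a Fano inequality and a count of Hamming balls. Placing one spike in each block is a standard prior in the sequence model [10], and Verzelen [11] used Cholesky factors in lower bounds. The moment estimate is Bernstein's argument [12]; compare Lemma 2.1 of [6]. The contribution here is the short proof that results from combining them.

Section 2 fixes notation. Section 3 contains the complete proof. Section 4 compares the theorems with the printed statements, and Section 5 concludes.

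## 2. Theoretical Basis

For a matrix $A=(a_{ij})$, let $\|A\|_1=\max_j\sum_i|a_{ij}|$. For a random variable $\xi$, let $\|\xi\|_{L^r}=(\mathbb E|\xi|^r)^{1/r}$. For positive densities, let $\mathrm{KL}(f\|g)=\int f\log(f/g)$. The hard thresholding map
$$T_\lambda(x)=x\,I(|x|\ge\lambda)$$
acts on matrices entrywise. Throughout, $p\ge2$.

Consider a sample $\mathbf F_1,\dots,\mathbf F_n\in\mathbb R^p$. The missingness pattern $\mathbf S=(S_{il})$ has $S_{il}=1$ if the coordinate $F_{il}$ is observed, and $S_{il}=0$ otherwise. Put
$$n^*_{ij}=\sum_{l=1}^nS_{il}S_{jl},\qquad n^*_{\min}=\min_{i,j}n^*_{ij}.$$
The generalized sample mean and covariance matrix $\hat\Sigma^*_F=(\hat\sigma^*_{ij})$ are given by
$$\bar F^*_i=\frac1{n^*_{ii}}\sum_{l=1}^nF_{il}S_{il},\qquad 
\hat\sigma^*_{ij}=\frac1{n^*_{ij}}\sum_{l=1}^n(F_{il}-\bar F^*_i)(F_{jl}-\bar F^*_j)S_{il}S_{jl}.\tag{1}$$

## 3. Covariance Matrix Estimation

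As in [7], let $0\le q<1$, $\rho>0$ and $c_{n,p}\ge1$. The parameter space is the set of covariance matrices
$$\mathcal G_q(\rho,c_{n,p})=\Big\{\Sigma=(\sigma_{ij}):\ |\sigma_{[h]j}|^q\le c_{n,p}/h\ \text{ for all }h,j,\quad \max_i\sigma_{ii}\le\rho\Big\}.$$
Here $\sigma_{[h]j}$ is the entry of column $j$ with the $h$th largest modulus, and $0^0=0$. A column has at most $c_{n,p}t^{-q}$ entries of modulus greater than $t$. Hence, for every $u>0$,
$$\sum_i\min(|\sigma_{ij}|,u)=\int_0^u\#\{i:|\sigma_{ij}|>t\}\,dt\le\frac{c_{n,p}u^{1-q}}{1-q}.\tag{2}$$

### 3.1. Noisy Model

We use the two assumptions of [7].

**Assumption 1.** The pattern $\mathbf S$ is deterministic or independent of the sample. All expectations are conditional on $\mathbf S$.

**Assumption 2.** For $l=1,\dots,n$,
$$\mathbf F_l=\mathbf X_l+\boldsymbol\varepsilon_l,\qquad \mathbf X_l=\Gamma\mathbf Z_l+\boldsymbol\mu,\qquad \boldsymbol\varepsilon_l=\Gamma^\varepsilon\mathbf Z_l,$$
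where $\Gamma,\Gamma^\varepsilon,\boldsymbol\mu$ are fixed. The coordinates of all the $\mathbf Z_l$ are independent copies of a variable $Z$ with mean $0$, variance $1$, and $\mathbb Ee^{tZ}\le e^{\tau t^2/2}$ for all real $t$.

The target is $\Sigma_X=\Gamma\Gamma^T=(\sigma_{ij})$. Let $\Sigma_F$ be the covariance matrix of $\mathbf F_1$, and let $\rho_F>0$ bound its diagonal entries. The bias caused by the noise is
$$B=(b_{ij})=\Sigma_F-\Sigma_X.$$
If the noise is independent of the signal, then $B$ is its covariance matrix.

### 3.2. Upper Bound for Estimating Sparse Covariance Matrix

The estimator of [7] is
$$\hat\Sigma^{th}_F=T_\lambda(\hat\Sigma^*_F),\qquad\lambda=\gamma\sqrt{\log p/n^*_{\min}},$$
where $\gamma$ is a sufficiently large constant. Write $(w_{ij})=\hat\Sigma^*_F-\Sigma_F$, so that $\hat\sigma^*_{ij}=\sigma_{ij}+b_{ij}+w_{ij}$.

**Lemma 1.** There is a constant $K=K(\tau,\rho_F)$ such that
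$$\|w_{ij}\|_{L^r}\le K\sqrt{r/n^*_{\min}}\qquad\text{for }1\le r\le4n^*_{\min}.$$

**Proof:** For $t>0$ and $r\ge1$ we have $(t|x|/r)^r\le e^{tx}+e^{-tx}$. Therefore
$$\mathbb Ee^{\pm t\xi}\le e^r\quad\Longrightarrow\quad\|\xi\|_{L^r}\le2er/t.\tag{3}$$

Let $Y_i=F_i-\mu_i$ be a centered coordinate of one observation. Assumption 2 gives $\mathbb Ee^{tY_i}\le e^{\tau\rho_Ft^2/2}$, so (3) gives $\|Y_i\|_{L^r}\le e\sqrt{2\tau\rho_Fr}$. Let $\xi$ be either $Y_i$ or $Y_iY_j-\mathbb EY_iY_j$. Then $\xi$ is centered, and by the Cauchy–Schwarz inequality $\|\xi\|_{L^r}\le Ar$ for all $r\ge1$, with $A=A(\tau,\rho_F)$. Since $h!\ge(h/e)^h$,
$$\mathbb Ee^{s\xi}\le1+\sum_{h\ge2}(eA|s|)^h\le e^{2(eAs)^2}\qquad\text{if }eA|s|\le\tfrac12 .$$
Let $\bar\xi$ be the average of $N$ independent copies of $\xi$, and let $1\le r\le8N$. For $t=\sqrt{rN}/(6eA)$, the last bound with $s=\pm t/N$ gives $\mathbb Ee^{\pm t\bar\xi}\le e^{r/18}$. By (3),
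$$\|\bar\xi\|_{L^r}\le12e^2A\sqrt{r/N}.\tag{4}$$

Now let $\langle\cdot\rangle$ denote the average over the observations with $S_{il}S_{jl}=1$, and let $\bar Y_i=\bar F^*_i-\mu_i$. Expanding (1),
$$w_{ij}=\langle Y_iY_j-\mathbb EY_iY_j\rangle-\bar Y_i\langle Y_j\rangle-\bar Y_j\langle Y_i\rangle+\bar Y_i\bar Y_j .$$
Every average here has at least $n^*_{\min}$ terms. By (4), the first summand has $L^r$ norm $O(\sqrt{r/n^*_{\min}})$. By the Cauchy–Schwarz inequality and (4) with $2r$, the other three have $L^r$ norm $O(r/n^*_{\min})$. Since $r/n^*_{\min}\le2\sqrt{r/n^*_{\min}}$, the lemma follows. ∎

**Lemma 2.** For real $\sigma,b,w$ and $u>0$,
$$|T_{3u}(\sigma+b+w)-\sigma|\le6R,\qquad\text{where }R=\min(|\sigma|,u)+|T_u(b)|+|T_u(w)|.$$

**Proof:** If $|\sigma|,|b|,|w|$ are all less than $u$, the left side equals $|\sigma|=R$. Otherwise $u\le R$, and the left side is at most $3u+|b|+|w|\le5u+R\le6R$. ∎

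**Theorem 1.** Suppose that Assumptions 1 and 2 hold, $\log p\le n^*_{\min}$, and $\gamma\ge6eK$. There is a constant $C=C(\gamma,q)$ such that, for every $\Sigma_X\in\mathcal G_q(\rho,c_{n,p})$,
$$\mathbb E\|\hat\Sigma^{th}_F-\Sigma_X\|_1^2\le Cc_{n,p}^2\Big(\frac{\log p}{n^*_{\min}}\Big)^{1-q}+72\,\|T_{\lambda/3}(B)\|_1^2.\tag{5}$$
The last term vanishes if $\max_{i,j}|b_{ij}|<\lambda/3$. For any known $B$, the estimator $T_\lambda(\hat\Sigma^*_F-B)$ satisfies (5) without the last term.

**Proof:** Put $u=\lambda/3$. Summing Lemma 2 down each column and using (2),
$$\|\hat\Sigma^{th}_F-\Sigma_X\|_1\le6\Big(\frac{c_{n,p}u^{1-q}}{1-q}+\|T_u(B)\|_1+\sum_{i,j}|T_u(w_{ij})|\Big).\tag{6}$$
Take $r=2\log p\ge1$. Then $|T_u(w)|\le u(|w|/u)^r$ for every real $w$. Lemma 1 and the choice of $\gamma$ give $\|w_{ij}\|_{L^{2r}}\le u/e$. Thus
$$\Big\|\sum_{i,j}|T_u(w_{ij})|\Big\|_{L^2}\le p^2ue^{-r}=u\le\frac\gamma3\,c_{n,p}\Big(\frac{\log p}{n^*_{\min}}\Big)^{(1-q)/2}.$$
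Taking $L^2$ norms in (6) and squaring proves (5). For $T_\lambda(\hat\Sigma^*_F-B)$, use Lemma 2 with $b=0$. ∎

### 3.3. Lower Bound for Estimating Sparse Covariance Matrix

Let $\Theta=J_1\times\dots\times J_k$, where each $J_h$ has $m\ge2$ elements. Let $H(\theta,\theta')=\#\{h:\theta_h\ne\theta'_h\}$ be the Hamming distance.

**Lemma 3.** Let $f_0$ and $f_\theta$, $\theta\in\Theta$, be positive densities with $\mathrm{KL}(f_\theta\|f_0)\le D$. Draw $\theta$ uniformly from $\Theta$, and then draw the data from $f_\theta$. Every estimator $\hat\theta$ with values in $\Theta$ satisfies
$$\mathbb EH(\hat\theta,\theta)\ge\frac k3-\frac D{\log m}.$$

**Proof:** Whatever the value of $\hat\theta$,
$$\sum_{\theta\in\Theta}m^{-H(\hat\theta,\theta)}=\Big(1+\frac{m-1}m\Big)^k\le m^{2k/3},$$
because $3/2\le2^{2/3}$ and $2\le3^{2/3}$. By Jensen's inequality,
$$-\mathbb EH(\hat\theta,\theta)\log m-D\le\log\mathbb E\Big[m^{-H(\hat\theta,\theta)}\frac{f_0}{f_\theta}\Big]=\log\int f_0\,m^{-k}\sum_\theta m^{-H(\hat\theta,\theta)}\le-\frac k3\log m.\qquad∎$$

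**Theorem 2.** Let $n_0$ be an integer with $\log p\le n_0\le\min(n,p)$, and suppose $c_{n,p}\le M(n_0/\log p)^{(1-q)/2}$. Let the noise be independent of the signal, with any fixed law. There is a constant $c=c(\rho,M)>0$ such that
$$\inf_{\tilde\Sigma}\ \sup_{\substack{\Sigma_X\in\mathcal G_q(\rho,c_{n,p})\\ \mathbf S:\ n^*_{\min}\ge n_0}}\mathbb E\|\tilde\Sigma-\Sigma_X\|_1^2\ge c\,c_{n,p}^2\Big(\frac{\log p}{n_0}\Big)^{1-q},\tag{7}$$
even if the signal is known to be centered Gaussian.

This covers zero noise and the $N(0,s^2I_p)$ noise used in [7]. Enlarging the class of signals or noises can only increase the left side.

**Proof:** Choose the pattern that reveals the first $n_0$ vectors and nothing else. Conditionally on the noise, $\tilde\Sigma$ is a function of $\mathbf X_1,\dots,\mathbf X_{n_0}$. It suffices to bound the average risk of every such function over one fixed finite family of matrices.

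*The family.* Put
$$\eta=\sqrt{\log p/n_0}\le1,\qquad k=\big\lfloor\min(c_{n,p}\eta^{-q},\sqrt p)\big\rfloor\ge1,\qquad m=\lfloor p/k\rfloor.$$
Then $m\ge2$ and $m+1>\sqrt p$, so $p\le m^2+2m\le m^3$. Also $c_{n,p}\eta^{-q}\le M/\eta\le2M\sqrt p$, so
$$k\ge\frac{c_{n,p}\eta^{-q}}{2\max(1,2M)}.\tag{8}$$
Take disjoint sets $J_1,\dots,J_k\subset\{1,\dots,p\}$ of size $m$. Let $a=\eta/6$ and $\kappa=\min(\rho,1)/2$, and let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis. For $\theta\in\Theta$, define
$$\mathbf v=\sum_{h=1}^k\mathbf e_{\theta_h},\qquad L=I_p+a\,\mathbf v\mathbf e_{\theta_1}^T,$$
$$\Sigma_\theta=\kappa LL^T=\kappa\big(I_p+a\,\mathbf v\mathbf e_{\theta_1}^T+a\,\mathbf e_{\theta_1}\mathbf v^T+a^2\mathbf v\mathbf v^T\big).\tag{9}$$
Each column of $\Sigma_\theta$ has at most $k$ nonzero entries. The diagonal one is at most $\kappa(1+a)^2\le\min(\rho,1)$, and the others lie in $[0,\eta]$. Since $1\le c_{n,p}$ and $\eta^q\le c_{n,p}/k$, we have $\Sigma_\theta\in\mathcal G_q(\rho,c_{n,p})$.

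*Separation.* Suppose $\theta_h\ne\theta'_h$. The $(\theta_h,\theta_1)$ entry of $\Sigma_\theta-\kappa I_p$ is at least $\kappa a$, while row $\theta_h$ of $\Sigma_{\theta'}-\kappa I_p$ is zero. Summing down column $\theta_1$,
$$\|\Sigma_\theta-\Sigma_{\theta'}\|_1\ge\kappa aH(\theta,\theta').\tag{10}$$

*Divergence.* Let $f_\theta$ and $f_0$ be the densities of $n_0$ independent observations from $N(0,\Sigma_\theta)$ and $N(0,\kappa I_p)$. We have $\det L=1+a$ and $\operatorname{tr}LL^T=p+2a+ka^2$. Using $\log(1+a)\ge a-a^2/2$,
$$\mathrm{KL}(f_\theta\|f_0)=n_0\Big(a+\frac{ka^2}2-\log(1+a)\Big)\le n_0ka^2=\frac{k\log p}{36}\le\frac{k\log m}{12}.$$

*Conclusion.* Let $\hat\theta$ minimize $\|\tilde\Sigma-\Sigma_{\theta'}\|_1$ over $\theta'\in\Theta$. By (10) and the triangle inequality, $\kappa aH(\hat\theta,\theta)\le2\|\tilde\Sigma-\Sigma_\theta\|_1$. For uniform $\theta$, Lemma 3 now gives
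$$\mathbb E\|\tilde\Sigma-\Sigma_\theta\|_1\ge\frac{\kappa a}2\Big(\frac k3-\frac k{12}\Big)=\frac{\kappa\eta k}{48}.$$
The second moment is at least the square of the first, so (8) yields (7). ∎

In the setting of Theorem 2, the two bounds match. The estimator $\hat\Sigma^{th}_F$ is rate-optimal when the last term of (5) is at most of the order of the first. The estimator $T_\lambda(\hat\Sigma^*_F-B)$ is rate-optimal for every known noise covariance with bounded diagonal.

## 4. Example Analysis

This section uses exact examples and short calculations to compare Theorems 1 and 2 with the statements in [7]. It is not needed for the proofs.

**1) The printed upper bound fails for general noise.** Theorem 1 of [7] asserts (5) without its last term. Take complete data, $p=n$, $q=0$, $\rho=c_{n,p}=1$, Gaussian $\mathbf Z_l$, and
$$\Gamma=(I_p,0),\qquad\Gamma^\varepsilon=(0,I_p).$$
All hypotheses of that theorem hold. For any fixed $\gamma$, we have $\lambda\to0$ and $\hat\sigma^*_{11}\to2$ in probability, whereas $\sigma_{11}=1$. The risk therefore has lower limit at least $1$, but the asserted bound tends to $0$.

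No estimator avoids this without information about the noise. The signal and noise covariances $(I_p,I_p)$ and $(I_p/2,\,3I_p/2)$ produce the same law of the data.

**2) The printed bound follows under the premise of its original proof.** That proof starts from Inequality (5) of [7], a Bernstein tail bound for $\hat\sigma^*_{ij}$ centered at $\sigma_{ij}$. Whenever this tail bound is valid, integrating it gives $\mathbb E|\hat\sigma^*_{ij}-\sigma_{ij}|\le C'/\sqrt{n^*_{\min}}$. Lemma 1 with $r=1$ then gives
$$|b_{ij}|\le(C'+K)/\sqrt{n^*_{\min}}<\lambda/3$$
for a sufficiently large constant $\gamma$. Our bound (5) is then exactly the printed one.

**3) The bias term is necessary.** Under the hypotheses of Theorem 1, $\mathbb E|w_{ij}|\le\lambda$. So if $|b_{ij}|\ge3\lambda$,
$$\mathbb E|T_\lambda(\hat\sigma^*_{ij})-\sigma_{ij}|\ge|b_{ij}|-2\lambda\ge|b_{ij}|/3.$$
Summing down a column,
$$\mathbb E\|\hat\Sigma^{th}_F-\Sigma_X\|_1^2\ge\tfrac19\|T_{3\lambda}(B)\|_1^2.$$
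Consequently, in any model where the printed bound is true with a threshold constant $\gamma\ge6eK$, Theorem 1 yields it with the constant $9\gamma$.

**4) The lower bound needs the supremum over patterns.** Theorem 2 of [7] allows any $n_0\le n^*_{\min}$ and displays no supremum over $\mathbf S$. Take complete data with known Gaussian noise, $p=n$, $n_0=\lfloor\sqrt n\rfloor$, $q=0$ and $c_{n,p}=1$. For this fixed pattern, the statement would give a risk of order at least $\log n/\sqrt n$, while Theorem 1 gives $O(\log n/n)$. Formula (7) is the reading used in Proposition 3.1 of [6].

The proof in [7] also bounds the divergence of only one observation. For $n_0$ observations, its bound becomes of order $k\log p$, which is too large for Pinsker's inequality. Lemma 3 allows a divergence of this order.

## 5. Summary and Outlook

The upper bound follows from Lemma 2 and a moment of order $\log p$. The lower bound follows from the family (9) and Jensen's inequality. The conditions $\log p=o(\sqrt{n^*_{\min}})$ and $p\ge\sqrt{n^*_{\min}}$ in the upper bound of [7] are replaced by $\log p\le n^*_{\min}$. The condition $p\ge n_0^\nu$ with $\nu>1$ in the lower bound is replaced by $p\ge n_0$; for complete data, that condition had already been removed in [5].

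Two questions lie outside this paper:

1) Theorem 2 concerns the worst pattern with a given $n^*_{\min}$. The rate for a fixed, very uneven pattern can depend on more than this number.

2) If $B$ is large and unknown, then $\Sigma_X$ is not identifiable. Further structure, such as repeated measurements, would be needed.
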